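# A short proof of the convex hull description for cardinality constrained concave minimization with identical weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mixed integer nonlinear set $\mathcal{P}=\{(w,x)\in\mathbb{R}\times\{0,1\}^n : w\ge f(a'x),\ e'x\le k\}$, where $f:\mathbb{R}\to\mathbb{R}$ is concave, $n$ and $k$ are positive integers, $e$ is the all-ones vector, and $a$ is a nonnegative vector with identical components. Yu and Ahmed described the convex hull of $\mathcal{P}$ by linear inequalities and showed that these can be separated in $O(n\log n)$ time. We give a short, self-contained proof of their theorem. A point satisfying the inequalities is scaled until either the cardinality constraint is tight or some variable equals one. A single inequality settles the first case, and the second is the same problem with $k-1$ in place of $k$. The proof needs no linear programming duality, no majorization theory, and no formula for the weights of a convex combination.

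## 1 Introduction

Combinatorial optimization models with economies of scale or risk aversion often contain cost terms $f(a'x)$, where $f$ is concave, $a$ is nonnegative and $x$ is binary. Two examples follow.

*Facility location:* The vector $x$ records the customers assigned to a facility, $a$ lists their demands, and $f$ gives the cost of serving the total demand.

*Mean-risk optimization:* The vector $x$ selects items with independent random costs and $a$ lists their variances, so $\sqrt{a'x}$ is the standard deviation of the total cost [1].

When at most $k$ items may be selected, the strongest linearization of such a term is the convex hull of

$$\mathcal{P}=\{(w,x)\in\mathbb{R}\times\{0,1\}^n : w\ge f(a'x),\ e'x\le k\}. \tag{1}$$

The main theorem of Yu and Ahmed [10, Theorem 2.1.6] concerns the *unweighted* case, in which the components of $a$ are identical. It says that $\operatorname{conv}(\mathcal{P})$ is described by the bounds on $x$, the cardinality constraint, and a family of *separation inequalities*, and that this system can be separated in $O(n\log n)$ time.

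Our contribution is a simpler proof of the whole of that theorem. It rests on two observations. First, once $f(0)$ is normalized to zero, the separation inequalities are homogeneous. A nonzero $x$ can therefore be scaled, together with $w$, until $e'x=k$ or some $x_j=1$. Second, setting $x_j=1$ in the system yields the system for the bound $k-1$. Induction on $k$ then shows that the system is complete. Concavity is needed only for validity and separation. We do not treat nonidentical weights.

It remains to place the argument in the literature. Without the cardinality constraint, the convex hull is known from Edmonds [3] and Lovász [7]. Yu and Ahmed prove their theorem by constructing matching solutions to a pair of dual linear programs. Later work quotes the theorem and studies two distinct weights [6, 11] or generalized upper bound constraints [8]. We know of no other published proof, although one can be assembled from the majorization results of Kim, Tawarmalani and Richard [5]. Section 3 compares our proof with both routes.

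The device of moving away from a vertex until a face is reached, and then recursing on that face, is classical: it is a standard proof of Carathéodory's theorem (see [4]). On the cube it produces the decomposition into level sets that underlies the Lovász extension [7]. Convex envelopes have also been derived from polyhedral subdivisions [9] and from secants along rays through the origin [2]. What we add is the observation that the inequalities of [10] reproduce themselves under this recursion, so the decomposition never has to be computed.

## 2 An Inequality Description of $\operatorname{conv}(\mathcal{P})$

Suppose that $a_1=\cdots=a_n=\alpha$, and put $g(s)=f(\alpha s)$. Then $g$ is concave, and the set (1) becomes

$$\mathcal{P}=\mathcal{P}(n,k,g):=\{(w,x)\in\mathbb{R}\times\{0,1\}^n : w\ge g(e'x),\ e'x\le k\}.$$

The *trivial inequalities* are

$$x\in[0,1]^n,\qquad e'x\le k. \tag{2}$$

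For $i\in\{0,\dots,k-1\}$ and $j\ge 1$, define

$$\pi^i_j:=\begin{cases} g(j)-g(j-1) & j\le i,\\[4pt] \dfrac{g(k)-g(i)}{k-i} & j>i.\end{cases} \tag{3}$$

The *separation inequalities* of [10] are

$$g(0)+\sum_{j=1}^n \pi^i_j\,x_{(j)}\le w, \tag{4}$$

one for each $i\in\{0,\dots,k-1\}$ and each permutation $\sigma=((1),\dots,(n))$ of $\{1,\dots,n\}$. These are the inequalities (10) of [10], with $i$ written for $i_0$. We do not assume $k\le n$.

### 2.1 Validity

**Proposition 2.1.1.** *If $g$ is concave, then $\pi^i_1\ge\pi^i_2\ge\cdots$ for each $i$, and every point of $\mathcal{P}$ satisfies* (4).

*Proof.* The numbers in (3) are the slopes of the chords of $g$ over the consecutive intervals $[0,1],\dots,[i-1,i],[i,k]$, with the last slope repeated. By concavity they are nonincreasing.

Let $(w,x)\in\mathcal{P}$ and $s=e'x$. The left side of (4) is then at most $g(0)+\pi^i_1+\cdots+\pi^i_s$. If $s\le i$, this sum equals $g(s)$. If $i<s\le k$, it is the height at $s$ of the chord over $[i,k]$, which is at most $g(s)$. Since $g(s)\le w$, inequality (4) holds. □

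### 2.2 Completeness and Separation

We use one standard fact, whose proof we include.

**Lemma 2.2.1.** *For an integer $k$, every point of $H=\{y\in[0,1]^n : e'y=k\}$ is a convex combination of binary points of $H$.*

*Proof.* A point of $H$ with a fractional component has at least two, because $k$ is an integer. A small amount can be moved between these two components in either direction, so the point is not a vertex. Thus all vertices of the polytope $H$ are binary. □

The next proposition holds for any function $g$. We allow $n=0$, in which case $x=0$ is the only vector and (4) reads $g(0)\le w$.

**Proposition 2.2.2.** *Let $k\ge1$. If $(w,x)$ satisfies* (2) *and all the inequalities* (4), *then $(w,x)\in\operatorname{conv}(\mathcal{P})$.*

*Proof.* We use induction on $k$, for all $n$ and $g$ at once. Subtracting $g(0)$ from $g$ and from $w$, we may assume $g(0)=0$. Then $(0,0)\in\mathcal{P}$ and the inequalities (4) are homogeneous.

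If $x=0$, then (4) gives $w\ge0$, so $(w,x)\in\mathcal{P}$. Otherwise let

$$t=\max\{x_1,\dots,x_n,\ e'x/k\}\in(0,1].$$

The point $(w/t,x/t)$ also satisfies (2) and (4), and $(w,x)$ lies on the segment joining it to $(0,0)$. It suffices to treat the scaled point, so we may assume $t=1$. There are two cases.

**Case $e'x=k$:** Inequality (4) with $i=0$ reads $g(k)\le w$. Hence $(w,y)\in\mathcal{P}$ for every binary $y$ with $e'y=k$. By Lemma 2.2.1, $(w,x)$ is a convex combination of such points.

**Case $e'x<k$:** Since $t=1$, some component of $x$ equals one. In particular $k\ge2$, so this case does not occur at the base $k=1$. By symmetry we may write $x=(1,\bar x)$, where $\bar x\in[0,1]^{n-1}$ and $e'\bar x\le k-1$. The inequalities (4) with $(1)=1$ and $i\ge1$ read

$$g(1)+\sum_{j=2}^n\pi^i_j\,x_{(j)}\le w. \tag{5}$$

Put $\bar g(s)=g(s+1)$. The coefficients (3) for $\bar g$ and the bound $k-1$ are $\bar\pi^{\,i-1}_{j-1}=\pi^i_j$, and $\bar g(0)=g(1)$. So (5) is exactly the family (4) for $\mathcal{P}(n-1,k-1,\bar g)$, evaluated at $(w,\bar x)$. By induction, $(w,\bar x)$ lies in the convex hull of that set. The affine map $(v,y)\mapsto(v,(1,y))$ sends that set into $\mathcal{P}$ and sends $(w,\bar x)$ to $(w,x)$. Therefore $(w,x)\in\operatorname{conv}(\mathcal{P})$. □

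In the running time below, arithmetic operations, comparisons and evaluations of $f$ have unit cost.

**Theorem 2.2.3** (Yu and Ahmed [10]). *Let $f$ be concave, let $n$ and $k$ be positive integers, and let $a_1=\cdots=a_n\ge0$. Then $\operatorname{conv}(\mathcal{P})$ is the set of points satisfying* (2) *and the inequalities* (4) *for all permutations $\sigma$ and all $i\in\{0,\dots,k-1\}$. Given $(w,x)$, one can in $O(n\log n)$ time either confirm that $(w,x)\in\operatorname{conv}(\mathcal{P})$ or find an inequality of this system that it violates.*

*Proof.* Propositions 2.1.1 and 2.2.2 give the two inclusions.

To separate, check (2) and then sort $x$ so that $x_{(1)}\ge\cdots\ge x_{(n)}$. Since $\pi^i_j$ is nonincreasing in $j$, this one permutation maximizes the left side of (4) for every $i$. Any indices $i\ge n$ all give the same inequality, so at most $n+1$ inequalities remain to be tested. They can all be evaluated in $O(n)$ total time from the prefix sums of $(g(j)-g(j-1))x_{(j)}$ and the suffix sums of $x_{(j)}$. □

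## 3 Comparison with Earlier Approaches

*The primal-dual proof.* In [10], validity follows from a lemma on difference quotients, the extended polymatroid inequalities and a case analysis. For completeness, the authors sort $x$, define a critical index $i_0$, and show that it exists. They then assign weights to sets of size at most $k$, check that the weights represent $x$ and sum to one, and compare the primal and dual objective values. The weights on sets of size $k$ come from an algorithm in their appendix, whose analysis uses three invariants and a limit in case it does not terminate.

A scaled form of Lemma 2.2.1 could replace that appendix, but the other steps would remain. The induction in Proposition 2.2.2 also removes the critical index, the weights, their verification and the comparison of objective values.

*The majorization route.* Theorem 2.1 of [5] reduces the convexification of a permutation-invariant set to that of its sorted points. It relies on the theorem that a vector majorized by $u$ is a convex combination of permutations of $u$. Proposition 3.4 of [5] constructs a sorted vector $u$ that has at most $k$ nonzero components and majorizes a given $x\ge0$. Our scaling factor $t$ appears there as the largest component of $u$. Writing $u$ as a convex combination of sorted binary vectors and computing the cost gives Proposition 2.2.2.

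This route needs the majorization theorem, and the construction of $u$ again requires the analysis of a critical index. The only result on convex sets that our proof takes for granted is that a polytope is the convex hull of its vertices.
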